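# A Short Proof of the Suboptimality Bound for Linear Mixture Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Xu introduced linear mixture distributionally robust Markov decision processes (DRMDPs) and bounded the suboptimality of a doubly pessimistic offline algorithm. We give a short, self-contained proof of their total variation (TV) theorem and its Kullback–Leibler (KL) counterpart. The main step is to evaluate the coverage condition at a single vector, the estimation error. This removes the matrix analysis and saves a factor $\sqrt d$, where $d$ is the number of basis modes. The proof invokes no martingale inequality or duality theorem.

As the original proof does implicitly, we let the dual variable in the coverage condition depend on the state-action pair. For TV we show that this reading is necessary: with a constant dual variable, the best rate from $K$ trajectories is $K^{-1/3}$. We also show that the $\chi^2$ theorem is false under either reading. Its correct rate is $K^{-1/4}$, and the claimed bound holds when no mixture weight is too small.

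## 1 Introduction

A policy trained in one environment is often used in another with different dynamics. DRMDPs [6, 9] account for this by scoring a policy on its worst transition kernel in an uncertainty set. Liu and Xu [8] consider kernels that mix $d$ known basis modes, and they place a divergence ball of radius $\rho$ around the mixture weights.

For TV balls, their main theorem bounds the suboptimality by $\tilde O(dH^2C/\sqrt K)$, where $H$ is the horizon and $C$ is a coverage constant. Two companion theorems treat KL and $\chi^2$ balls. The analysis uses a self-normalized inequality for dependent noise, three strong duality theorems, and a trace argument for each divergence. We ask:

<p align="center"><b><i>How much of this machinery do the guarantees need?</i></b></p>

Our contributions are the following.

- **A short proof.** For the same algorithm, we prove the TV and KL theorems with $dC$ improved to $\sqrt{dC}$. The TV proof consists of Hoeffding's lemma with a Gaussian integral, a telescoping sum, an explicit move of probability mass, and one substitution.
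- **The meaning of coverage.** The TV assumption in [8] is displayed with a scalar truncation level, but the proof there uses a level that varies with the state-action pair. We adopt the version that the proof uses. Under the scalar version the theorem is false, and we determine the correct rate in $K$.
- **A correction for $\chi^2$.** We do not prove the $\chi^2$ theorem as stated, because it is false. We give a counterexample, an upper bound with the matching rate, and a condition that restores the stated bound.

**Notations.** Let $[H]=\{1,\dots,H\}$, let $\Delta^{d-1}$ be the probability simplex in $\mathbb R^d$, and let $\|x\|_A^2=x^\top Ax$. Scalar operations act on vectors entrywise. In particular, $[v]_\alpha=(\min\{v_i,\alpha\})_{i\in[d]}$. The all-ones vector is $\mathbf 1$. The three divergences are
$$D_{\rm TV}(q\|\theta)=\tfrac12\|q-\theta\|_1,\qquad D_{\rm KL}(q\|\theta)=\sum_iq_i\log\frac{q_i}{\theta_i},\qquad D_{\chi^2}(q\|\theta)=\sum_i\frac{(q_i-\theta_i)^2}{\theta_i}.$$
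The last two are infinite unless $q\ll\theta$.

## 2 Related works

The model, algorithm and coverage conditions are those of Liu and Xu [8], whose arXiv version of May 2025 we follow. We know of no other proof of their theorems.

Double pessimism and the decomposition along a worst-case kernel are due to Blanchet et al. [1], and we keep both. Measuring coverage only along model errors is the idea behind the concentrability coefficient of Uehara and Sun [13]. In non-robust linear problems, pessimism over a parameter set is known to save dimension factors compared with pointwise bonuses [14]. We observe that the hypotheses of [8] permit the same saving.

The regression estimator comes from Li et al. [7], who analyze it by adapting an inequality of Périvier and Goyal [10]. Offline trajectories are independent, so we can condition on the design and use the Gaussian averaging argument of Hsu et al. [4] instead.

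Our one-step comparisons use expressions familiar from duality for divergence balls [2, 5, 6, 9, 11]. We prove directly the inequalities we need. The lower bounds use Le Cam's two-point method [12].

## 3 Linear mixture distributionally robust Markov decision process

Consider a discrete, possibly infinite, state space $\mathcal S$, a finite action space $\mathcal A$, an initial state $s_1$, and known rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. Policies are Markov and may be randomized.

**Assumption 3.1 (Linear mixture model).** There are known transition kernels $\phi=(\phi_1,\dots,\phi_d)$ and unknown weights $\theta_h^0\in\Delta^{d-1}$ such that the nominal kernel is $P_h^0(\cdot|s,a)=\langle\phi(\cdot|s,a),\theta_h^0\rangle$.

Fix a divergence $D$ and a radius $\rho>0$. Given weights $\theta=(\theta_h)_{h\in[H]}$, the uncertainty set $\mathcal U(\theta)$ consists of the kernels $\langle\phi(\cdot|s,a),q_{h,s,a}\rangle$, where each $q_{h,s,a}\in\Delta^{d-1}$ satisfies $D(q_{h,s,a}\|\theta_h)\le\rho$. The robust value $V^\pi_{h,\theta}(s)$ is the infimum over $\mathcal U(\theta)$ of the expected reward of $\pi$ from state $s$ at step $h$. Put
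$$\phi^V(s,a)=\sum_{s'}\phi(s'|s,a)V(s'),\qquad F(\theta_h,v)=\min\{\langle q,v\rangle:q\in\Delta^{d-1},\ D(q\|\theta_h)\le\rho\}.$$

**Proposition 3.2 (Robust Bellman equation [6, 9]).** With $V^\pi_{H+1,\theta}=0$,
$$V^\pi_{h,\theta}(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}\Big[r_h(s,a)+F\big(\theta_h,\phi^{V^\pi_{h+1,\theta}}(s,a)\big)\Big].$$

Indeed, by backward induction, the value under any kernel in $\mathcal U(\theta)$ is at least the solution of this recursion. Choosing a minimizer at every $(h,s,a)$ gives equality.

**Offline dataset and learning goal.** The data are $K$ independent trajectories $(s_h^k,a_h^k,s_{h+1}^k)_{h\in[H]}$ of a behavior policy under $P^0$. Let $\pi^\star$ maximize $V^\pi_{1,\theta^0}(s_1)$. We wish to bound
$$\mathrm{SubOpt}(\hat\pi)=V^{\pi^\star}_{1,\theta^0}(s_1)-V^{\hat\pi}_{1,\theta^0}(s_1).$$

## 4 Algorithm and theoretical guarantees

**Assumption 4.1.** Every nonzero probability $P_h^0(s'|s,a)$ exceeds a constant $p_{\min}>0$.

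The algorithm of [8] is given fixed finite sets $S_h(s,a)$ containing the support of $P_h^0(\cdot|s,a)$. Write $\phi_h^k(s)=\phi(s|s_h^k,a_h^k)$. For a regularizer $\lambda>0$, it computes
$$\Lambda_h=\lambda I+\sum_{k=1}^K\sum_{s\in S_h(s_h^k,a_h^k)}\phi_h^k(s)\phi_h^k(s)^\top,\qquad \hat\theta_h=\Lambda_h^{-1}\sum_{k=1}^K\phi_h^k(s_{h+1}^k).$$

**Algorithm 1 (Liu and Xu).**

1. Form $\widehat\Theta=\prod_{h}\{\theta_h\in\Delta^{d-1}:\|\theta_h-\hat\theta_h\|_{\Lambda_h}\le\beta\}$.
2. Return a policy $\hat\pi$ maximizing $J(\pi)=\inf_{\theta\in\widehat\Theta}V^\pi_{1,\theta}(s_1)$.

Fix $\zeta\in(0,1)$. The radius used in [8] is
$$\beta_{\rm LX}=\frac54\sqrt\lambda+\frac2{\sqrt\lambda}\Big(2\log\frac H\zeta+d\log\Big(4+\frac{4\lceil1/p_{\min}\rceil K}{\lambda d}\Big)\Big).$$

**Lemma 4.2.** Let $\beta_0=\sqrt\lambda+\sqrt{d+2\log(H/\zeta)}$. If $\beta\ge\beta_0$, then $\theta^0\in\widehat\Theta$ with probability at least $1-\zeta$. Moreover, $\beta_{\rm LX}\ge\beta_0$.

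**Coverage.** For $\theta\in\widehat\Theta$, define
$$v_h(s,a)=\phi^{V^{\pi^\star}_{h+1,\theta}}(s,a)\in[0,H]^d.$$
Let $P^\dagger\in\mathcal U(\theta^0)$ use at each $(h,s,a)$ a weight attaining $F(\theta_h^0,v_h(s,a))$, with ties broken by any fixed rule. Let $\mathbb E^\dagger$ be expectation over a trajectory of $\pi^\star$ under $P^\dagger$, started at $s_1$. Both $v_h$ and $\mathbb E^\dagger$ depend on $\theta$.

Put $\Lambda_h^0=\sum_k\phi_h^k(s_{h+1}^k)\phi_h^k(s_{h+1}^k)^\top$, and fix a constant $C>0$, called $C^{\pi^\star}$ in [8]. We call a map $u:\mathcal S\times\mathcal A\to\mathbb R^d$ *$B$-covered at step $h$* if
$$\mathbb E^\dagger\big[\langle x,u(s_h,a_h)\rangle^2\big]\le\frac{CB^2}K\,x^\top\Lambda_h^0x\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$
This is the covariance ratio condition of [8] with the denominator cleared.

**Conventions.** Throughout, Assumptions 3.1 and 4.1 hold and $\beta\ge\beta_0$. Set
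$$\varepsilon=2\beta\sqrt{C/K},\qquad L=\max\Big\{1,\log\frac K{p_{\min}d^2\zeta}\Big\}.$$
Coverage is a property of the dataset. Each upper bound below holds on the event of Lemma 4.2, for every dataset satisfying its hypotheses.

The *original setting* means $\lambda=d$, $\beta=\beta_{\rm LX}$ and $C\ge1$. The normalizations $C,L\ge1$ are implicit in [8], whose proof replaces $\sqrt C$ by $C$ and whose logarithm can otherwise be negative. Our bounds in terms of $\varepsilon$ need neither.

### 4.1 TV-divergence

**Assumption 4.3 (Robust partial coverage: TV).** For every $\theta\in\widehat\Theta$, every $h$, and every level $\alpha:\mathcal S\times\mathcal A\to[0,H]$, the map $[v_h]_\alpha$ is $H$-covered at step $h$.

**Theorem 4.4 (TV-divergence).** Let $D=D_{\rm TV}$. Under Assumption 4.3, with probability at least $1-\zeta$,
$$\mathrm{SubOpt}(\hat\pi)\le H^2\varepsilon.$$
In the original setting, this implies $\mathrm{SubOpt}(\hat\pi)\le26\,dH^2CL/\sqrt K$.

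The second bound is the theorem of [8, Section 4.1]. With $\lambda=d$ and $\beta=\beta_0$, the first is at most $4H^2\sqrt{C(d+2\log(H/\zeta))/K}$, which involves neither $p_{\min}$ nor $\log K$.

**Remark 4.5.** The assumption in [8] is written with $\sup_{\alpha\in[0,H]}$ outside the expectation. Its proof defines $\alpha_h^\star$ by maximizing an expression that depends on $(s_h,a_h)$, and then applies the assumption to $\alpha_h^\star$ inside the expectation over $(s_h,a_h)$. It therefore uses Assumption 4.3 as stated here. Coverage for that one function $\alpha_h^\star$ also suffices for our proof. The next result shows that constant levels cannot suffice for any proof.

**Proposition 4.6 (Constant levels).** Let $D=D_{\rm TV}$, and require Assumption 4.3 only for constant $\alpha$.

1. With probability at least $1-\zeta$, Algorithm 1 satisfies $\mathrm{SubOpt}(\hat\pi)\le H^2(3\varepsilon^2)^{1/3}$.
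2. For every sufficiently large cube $K$ and every algorithm, there is an instance with $d=H=3$, $\rho=1/2$ and $p_{\min}=K^{-1/3}/2$ with the following property. With probability greater than $0.3$, constant-level coverage holds with $C=22$ and the suboptimality is at least $K^{-1/3}/16$.

### 4.2 KL-divergence

Fix $0<\underline\lambda\le H/\rho$.

**Assumption 4.7 (Regularity of the dual variable).** For every $\theta\in\widehat\Theta$ and every $(h,s,a)$ such that $v_h(s,a)$ is not a multiple of $\mathbf 1$, the function
$$\nu\mapsto-\nu\log\langle\theta_h^0,e^{-v_h(s,a)/\nu}\rangle-\nu\rho$$
attains its maximum over $\nu>0$ at some $\nu\ge\underline\lambda$.

This is weaker than the condition in [8], which covers every weight in the simplex. That condition cannot hold literally, since at a vertex the objective is $v_i-\nu\rho$.

**Assumption 4.8 (Robust partial coverage: KL).** For every $\theta\in\widehat\Theta$, every $h$, and every $\nu:\mathcal S\times\mathcal A\to[\underline\lambda,H/\rho]$, the map $e^{-v_h/\nu}$ is $1$-covered at step $h$.

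Here too we let the dual variable vary with $(s,a)$, as the proof in [8] does.

**Theorem 4.9 (KL-divergence).** Let $D=D_{\rm KL}$. Under Assumptions 4.7 and 4.8, with probability at least $1-\zeta$,
$$\mathrm{SubOpt}(\hat\pi)\le H^2e^{H/\underline\lambda}\varepsilon/\rho.$$
In the original setting, this implies $\mathrm{SubOpt}(\hat\pi)\le26\,dH^2Ce^{H/\underline\lambda}L/(\rho\sqrt K)$.

### 4.3 $\chi^2$-divergence

**Assumption 4.10 (Robust partial coverage: $\chi^2$).** For all $\theta,h,\alpha$ as in Assumption 4.3, the map $[v_h]_\alpha^2$ is $H^2$-covered at step $h$.

**Theorem 4.11 ($\chi^2$-divergence).** Let $D=D_{\chi^2}$. Under Assumption 4.3, the following hold with probability at least $1-\zeta$.

1. If Assumption 4.10 holds, then $\mathrm{SubOpt}(\hat\pi)\le H^2(\varepsilon+\sqrt{3\rho\varepsilon})$.
2. If every entry of every $\theta_h^0$ is at least $\theta_{\min}>0$, then $\mathrm{SubOpt}(\hat\pi)\le H^2\varepsilon(1+\sqrt{8\rho/\theta_{\min}})$.

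In the original setting, if $\theta_{\min}\ge1/(dH^2)$, part 2 implies
$$\mathrm{SubOpt}(\hat\pi)\le74\,d(\sqrt\rho H^3+H^2)CL/\sqrt K.$$

In [8, Section 4.3] this last bound is claimed, up to an absolute constant, without a condition on the weights. The proof there drops a square root when estimating the terms $\mathrm{II}_h$ and $\mathrm{III}_h$. The rate $K^{-1/4}$ in part 1 cannot be improved.

**Proposition 4.12.** Let $D=D_{\chi^2}$. For every sufficiently large $K$ and every algorithm, there is an instance with $d=2$, $H=3$, $\rho=1$ and $p_{\min}=1/4$ with the following property. With probability greater than $0.3$, Assumptions 4.3 and 4.10 hold with $C=22$ and the suboptimality is at least $K^{-1/4}/54$.

## 5 Discussion and conclusion

In a linear mixture model, one error vector $\theta_h^0-\theta_h$ is shared by all state-action pairs. The coverage condition can therefore be applied to it directly. The argument of [8] first separates this vector from the features by Cauchy–Schwarz, which creates both the trace computation and the extra $\sqrt d$.

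Two questions remain. We have not determined the optimal dependence on $d$ and $H$. We also leave open whether, under Assumption 4.7, coverage for constant dual variables suffices in the KL theorem.

## Appendix A Proof of Lemma 4.2

Fix $h$ and condition on $(s_h^k,a_h^k)_{k\le K}$. Then $\Lambda_h$ is fixed and the next states $s_{h+1}^k$ are independent. The sum $\sum_k\phi_h^k(s_{h+1}^k)$ has mean $(\Lambda_h-\lambda I)\theta_h^0$. Writing $Z$ for the sum minus its mean, we have
$$\|\hat\theta_h-\theta_h^0\|_{\Lambda_h}=\|Z-\lambda\theta_h^0\|_{\Lambda_h^{-1}}\le\|Z\|_{\Lambda_h^{-1}}+\sqrt\lambda.$$

Any real function $f$ on a finite set satisfies $(\max f-\min f)^2\le2\sum_sf(s)^2$. Apply this to $f(s)=\langle x,\phi_h^k(s)\rangle$ on $S_h(s_h^k,a_h^k)$. Hoeffding's lemma (Lemma D.1) and independence give
$$\mathbb E\,e^{\langle x,Z\rangle}\le e^{x^\top\Lambda_hx/4}\qquad\text{for all }x\in\mathbb R^d.$$
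Put $x=\Lambda_h^{-1/2}g$ and average over $g\sim N(0,I_d)$. This yields
$$\mathbb E\exp\big(\tfrac12\|Z\|^2_{\Lambda_h^{-1}}\big)\le\mathbb E\,e^{\|g\|_2^2/4}=2^{d/2}.$$
By Markov's inequality, $\|Z\|^2_{\Lambda_h^{-1}}\le d+2\log(H/\zeta)$ except with probability $\zeta/H$. A union bound over $h$ proves the first claim.

The second claim follows from $\sqrt X\le\sqrt\lambda/4+X/\sqrt\lambda$ with $X=d+2\log(H/\zeta)$. ∎

## Appendix B Suboptimality analysis

Work on the event $\theta^0\in\widehat\Theta$. Since $V^{\hat\pi}_{1,\theta^0}(s_1)\ge J(\hat\pi)\ge J(\pi^\star)$, it suffices to bound $V^{\pi^\star}_{1,\theta^0}(s_1)-V^{\pi^\star}_{1,\theta}(s_1)$ for each $\theta\in\widehat\Theta$.

Fix such a $\theta$, and write $W_h=V^{\pi^\star}_{h,\theta}$ and $\delta_h=\theta_h^0-\theta_h$. Inside $\mathbb E^\dagger$, maps at step $h$ are evaluated at $(s_h,a_h)$. Proposition 3.2 and the definition of $P^\dagger$ give, respectively,
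$$\mathbb E^\dagger r_h=\mathbb E^\dagger[W_h(s_h)-F(\theta_h,v_h)],\qquad \mathbb E^\dagger W_{h+1}(s_{h+1})=\mathbb E^\dagger F(\theta_h^0,v_h).$$
Because $P^\dagger\in\mathcal U(\theta^0)$, summing over $h$ shows that
$$V^{\pi^\star}_{1,\theta^0}(s_1)-W_1(s_1)\le\mathbb E^\dagger\sum_{h=1}^Hr_h-W_1(s_1)=\sum_{h=1}^H\mathbb E^\dagger\big[F(\theta_h^0,v_h)-F(\theta_h,v_h)\big].\tag{2}$$

Now take $x=\delta_h$ in (1). We have $\Lambda_h^0\preceq\Lambda_h$ and $\|\delta_h\|_{\Lambda_h}\le2\beta$. Hence every $B$-covered map $u$ satisfies
$$\mathbb E^\dagger|\langle\delta_h,u\rangle|\le\big(\mathbb E^\dagger\langle\delta_h,u\rangle^2\big)^{1/2}\le B\varepsilon.\tag{3}$$

It remains to bound the difference in (2) at one triple $(h,s,a)$. We drop these indices and put $m=\min_iv_i$.

### I. TV-divergence

We may assume $\rho\le1$, since larger radii give the same ball. Remove mass $\rho$ from $\theta^0$, starting with the coordinates where $v$ is largest, and place it on a coordinate where $v=m$. Let $\alpha$ be the value of $v$ at which the removal stops. The removed mass lay in $\{v\ge\alpha\}$ and the rest lies in $\{v\le\alpha\}$. The new weight belongs to the ball around $\theta^0$, so
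$$F(\theta^0,v)\le\langle\theta^0,[v]_\alpha\rangle-\rho(\alpha-m).$$
The entries of $[v]_\alpha$ lie in $[m,\alpha]$. Thus every $q$ in the ball around $\theta$ satisfies
$$\langle q,v\rangle\ge\langle q,[v]_\alpha\rangle\ge\langle\theta,[v]_\alpha\rangle-\rho(\alpha-m).$$
Subtracting gives
$$F(\theta^0,v)-F(\theta,v)\le\langle\delta,[v]_\alpha\rangle.\tag{4}$$
By (3), each term of (2) is at most $H\varepsilon$. Therefore $\mathrm{SubOpt}(\hat\pi)\le H^2\varepsilon$.

Finally, consider the original setting. If $K\le d^2H^2$, the second bound of the theorem follows from $\mathrm{SubOpt}\le H$. Otherwise $\log(H/\zeta)\le L$, and the other logarithm in $\beta_{\rm LX}$ is at most $\log12+L\le3.5L$. So $\beta_{\rm LX}\le13\sqrt d\,L$ and
$$\varepsilon\le26L\sqrt{dC/K}.\tag{5}$$
Since $\sqrt{dC}\le dC$, Theorem 4.4 follows. ∎

### II. KL-divergence

If $v$ is a multiple of $\mathbf 1$, the difference in (2) vanishes, and we set $\nu=\underline\lambda$. Otherwise take $\nu$ from Assumption 4.7, and put
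$$u=e^{-v/\nu},\qquad z=\langle\theta^0,u\rangle,\qquad q_i^0=\theta_i^0u_i/z.$$
The derivative of the objective vanishes at $\nu$, which says that
$$\rho=-\log z-\langle q^0,v\rangle/\nu=D_{\rm KL}(q^0\|\theta^0).$$
Hence $F(\theta^0,v)\le\langle q^0,v\rangle=-\nu\log z-\nu\rho$. Since $z\ge e^{-H/\nu}$, the same identity gives $\nu\le H/\rho$.

For $q$ in the ball around $\theta$, Jensen's inequality gives
$$-\langle q,v\rangle/\nu-\rho\le\sum_{i:q_i>0}q_i\log\frac{\theta_iu_i}{q_i}\le\log\langle\theta,u\rangle.$$
Using $\log t\le t-1$, we conclude that
$$F(\theta^0,v)-F(\theta,v)\le\nu\log\frac{\langle\theta,u\rangle}z\le\frac H\rho\,e^{H/\underline\lambda}\,|\langle\delta,u\rangle|.$$
Now (2) and (3), with $B=1$, prove the first bound of Theorem 4.9. The second follows from (5) when $K>d^2H^2$. Otherwise it exceeds $H$, because $e^{H/\underline\lambda}\ge e^\rho\ge\rho$. ∎

### III. $\chi^2$-divergence

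Let
$$S(\eta)=\langle\theta^0,(\eta-v)_+^2\rangle,\qquad G(\eta)=\eta-\sqrt{(1+\rho)S(\eta)}.$$
Let $m_0$ be the minimum of $v$ on the support of $\theta^0$. We have $G(\eta)=\eta$ for $\eta\le m_0$, and $G(\eta)\to-\infty$ as $\eta\to\infty$. So $G$ has a maximizer $\eta\ge m_0$. We claim that $F(\theta^0,v)\le G(\eta)$.

- If $\eta>m_0$, then $G'(\eta)=0$ says that $q_i=\sqrt{(1+\rho)/S(\eta)}\,\theta_i^0(\eta-v_i)_+$ is a probability vector. It has divergence $\rho$ from $\theta^0$, and $\langle q,v\rangle=G(\eta)$.
- If $\eta=m_0$, let $p$ be the $\theta^0$-mass of $\{v=m_0\}$. The right derivative $1-\sqrt{(1+\rho)p}$ is nonpositive. Conditioning $\theta^0$ on this set gives a weight with divergence $1/p-1\le\rho$ and value $m_0=G(\eta)$.

Put $\alpha=\min\{\eta,\max_iv_i\}$, $u=[v]_\alpha=[v]_\eta$ and $\mu=\langle\theta^0,u\rangle$. Let $\sigma_0$ and $\sigma$ be the standard deviations of $u$ under $\theta^0$ and $\theta$.

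Since $S(\eta)=(\eta-\mu)^2+\sigma_0^2$, Cauchy–Schwarz gives $G(\eta)\le\mu-\sqrt\rho\,\sigma_0$. It also gives $\langle q,v\rangle\ge\langle q,u\rangle\ge\langle\theta,u\rangle-\sqrt\rho\,\sigma$ for every $q$ in the ball around $\theta$. Moreover, $\sigma^2\le\langle\theta,(u-\mu)^2\rangle$. Thus
$$F(\theta^0,v)-F(\theta,v)\le\langle\delta,u\rangle+\sqrt\rho\,(\sigma-\sigma_0),\qquad \sigma^2-\sigma_0^2\le T:=|\langle\delta,(u-\mu)^2\rangle|.\tag{6}$$

*Part 1.* We have $\sigma-\sigma_0\le\sqrt T$. Since $\langle\delta,\mathbf 1\rangle=0$, we also have $T\le|\langle\delta,u^2\rangle|+2H|\langle\delta,u\rangle|$. So (3) gives $\mathbb E^\dagger T\le3H^2\varepsilon$. By Jensen's inequality, each term of (2) is at most $H\varepsilon+H\sqrt{3\rho\varepsilon}$.

*Part 2.* Let $R=\alpha-m$ and $M=\max_{\tau\in[0,H]}|\langle\delta,[v]_\tau\rangle|$. If $R=0$, then $u$ is constant and the upper bound in (6) is zero. Otherwise $u$ takes both values $m$ and $\alpha$, so $\sigma_0^2\ge\theta_{\min}R^2/2$. Differentiating in $t$ verifies that
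$$(t-\mu)^2=\text{const}+2(\alpha-\mu)t-2\int_m^\alpha\min\{t,\tau\}\,d\tau\qquad(m\le t\le\alpha).$$
Applying this to the entries of $u$ gives $T\le4RM$. Hence
$$\sigma-\sigma_0\le T/(2\sigma_0)\le M\sqrt{8/\theta_{\min}}.$$
By (3) at the maximizing level, $\mathbb E^\dagger M\le H\varepsilon$. Now (2) and (6) prove part 2.

The last bound of Theorem 4.11 follows from (5) when $K>d^2H^2$, and from $\mathrm{SubOpt}\le H$ otherwise. ∎

## Appendix C Proofs of Propositions 4.6 and 4.12

The theorems above do not depend on this appendix.

### C.1 The upper bound for constant levels

At a fixed $(h,s,a)$, let $g(\alpha)=\langle\delta,[v]_\alpha\rangle$ and $M=\max_{[0,H]}|g|$. We have $g(0)=0$, and the slope $\sum_{i:v_i>\alpha}\delta_i$ lies in $[-1,1]$. A maximizer of $|g|$ is therefore at least $M$. Integrating over the interval of length $M$ to its left gives $\int_0^Hg^2\ge M^3/3$.

By (3) for each constant level, $\mathbb E^\dagger M^3\le3H^3\varepsilon^2$. Jensen's inequality, (2) and (4) prove Proposition 4.6(1). ∎

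### C.2 A family of hard instances

Take $H=3$. Choose vectors $w_1,\dots,w_n\in[0,1]^d$, and nonnegative vectors $\psi_1,\dots,\psi_\ell$ with sum $\mathbf 1$. The states are $s_1$, $y_1,\dots,y_n$, $z_1,\dots,z_\ell$, and two absorbing states, *good* and *bad*. The action matters only at $s_1$, where there are three choices.

- *Safe* pays $r_0$ at step 1 and leads to *bad*.
- *Risky* leads to a uniformly random $y_j$ under every mode. From $y_j$, mode $i$ leads to *good* with probability $w_{j,i}$ and to *bad* otherwise.
- *Probe* leads to $z_l$ with probability $\psi_{l,i}$ under mode $i$. Each of $z_1,\dots,z_\ell$ has this same transition law.

The only other reward is 1, paid in *good* at step 3. The behavior policy always probes.

We compare two instances, $A$ and $B$. In both, $\theta_1^0$ and $\theta_3^0$ are uniform. They differ in $\theta_2^0\in\{\vartheta^A,\vartheta^B\}$. In the examples below their nominal supports agree, so we use the same sets $S_h$.

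The robust value of *risky* is $n^{-1}\sum_jF(\theta_2^0,w_j)$. Suppose it is larger in $A$ than in $B$ by $4\gamma>0$, and let $r_0$ be the midpoint of the two values. A policy that chooses *risky* with probability $p$ loses at least $2\gamma(1-p)$ in $A$ and at least $2\gamma p$ in $B$.

In the data, the states $s_2^k,s_3^k,s_4^k$ are independent, and only the law of $s_3^k$ differs between the instances. Suppose its two laws have $\chi^2$-divergence at most $1/(4K)$. By Lemma D.2, the laws of the two datasets are within TV distance $\sqrt{1/8}<0.36$. For any algorithm,
$$\Pr\nolimits_A(p\le\tfrac12)+\Pr\nolimits_B(p>\tfrac12)\ge0.64.$$
So in one of the instances the loss is at least $\gamma$ with probability at least $0.32$.

In both examples, for large $K$, each $z_l$ has probability at least $1/5$ at each step. With probability tending to 1, each is then observed at least $K/8$ times at each step, and so
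$$x^\top\Lambda_h^0x\ge\frac K8\sum_l\langle x,\psi_l\rangle^2\qquad\text{for all }x\text{ and }h.\tag{7}$$
Thus, for large $K$, (7) and a loss of at least $\gamma$ occur together with probability greater than $0.3$.

It remains to choose the parameters and deduce coverage from (7). For any $\theta\in\widehat\Theta$, the vectors met by $\pi^\star$ are as follows.

- At step 1, $v_1=t\mathbf 1$ for some $t\in[0,1]$.
- At step 2, $v_2=w_j$ with $j$ uniform in instance $A$, and $v_2=0$ in instance $B$.
- At step 3, $v_3=0$.

### C.3 Proof of Proposition 4.6(2)

Let $d=3$, $\rho=1/2$, $K=(n+1)^3$ and $\kappa=1/(n+1)$. With $\xi=(-1,0,1)$ and $e=(0,1,0)$, set
$$w_j=\kappa(j-1,j,j+1),\qquad \psi_{1},\psi_2=\tfrac14(\mathbf 1\pm\xi),\qquad \psi_{3},\psi_4=\tfrac14(\mathbf 1\pm K^{-1/2}e).$$
Let $\vartheta=(t,1-2t,t)$, with $t=1/8$ in $A$ and $t=3/8$ in $B$. For large $n$, every nonzero nominal probability exceeds $\kappa/2$.

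*Gap.* Moving the top half of the mass to the first coordinate gives $F(\vartheta,w_j)=\kappa(j-\frac12-t)$. Hence $\gamma=\kappa/16=K^{-1/3}/16$.

*Divergence.* Only the probabilities of $z_3$ and $z_4$ differ between the instances. Each differs by $K^{-1/2}/8$ and is at least $1/8$. The $\chi^2$-divergence is therefore at most $1/(4K)$.

*Coverage.* Put $Q(x)=\langle x,\mathbf 1\rangle^2+\langle x,\xi\rangle^2+x_2^2/K$. Then (7) gives $x^\top\Lambda_h^0x\ge KQ(x)/64$.

Fix a constant $\alpha$ and write $[w_j]_\alpha=a_j\mathbf 1+b_j\xi+c_je$. Here $|a_j|,|b_j|\le1$ and $|c_j|\le\kappa/2$. Also $c_j=0$ unless $\kappa(j-1)<\alpha<\kappa(j+1)$, which holds for at most two indices $j$. Since $\kappa^2/(2n)\le\kappa^3=1/K$,
$$\frac1n\sum_j\langle x,[w_j]_\alpha\rangle^2\le3\Big(\langle x,\mathbf 1\rangle^2+\langle x,\xi\rangle^2+\frac{\kappa^2}{2n}x_2^2\Big)\le3Q(x)\le\frac{192}K\,x^\top\Lambda_2^0x.$$
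At steps 1 and 3, the left side of (1) is at most $\langle x,\mathbf 1\rangle^2\le Q(x)$. Since $192\le22H^2$, constant-level coverage holds with $C=22$. ∎

### C.4 Proof of Proposition 4.12

Let $d=2$, $\rho=1$ and $n=1$. Set $w_1=\psi_1=(\frac23,\frac13)$ and $\psi_2=(\frac13,\frac23)$. With $\tau=K^{-1/2}/5$, let $\vartheta=(1-t,t)$, where $t=\tau$ in $A$ and $t=4\tau$ in $B$. Every nonzero nominal probability is at least $1/3$.

*Gap.* For $0<t\le1/2$, the ball around $\vartheta$ is given by $(q_2-t)^2\le t(1-t)$. Thus
$$F(\vartheta,w_1)=\tfrac23-\tfrac13f(t),\qquad f(t)=t+\sqrt{t(1-t)}.$$
Since $\sqrt t\le f(t)\le t+\sqrt t$, we get $4\gamma\ge(\sqrt\tau-\tau)/3\ge\sqrt\tau/6$. Hence $\gamma\ge K^{-1/4}/54$.

*Divergence.* The probabilities of $z_1$ and $z_2$ each differ by $\tau$. The $\chi^2$-divergence is therefore at most $6\tau^2\le1/(4K)$.

*Coverage.* We have $\sum_l\langle x,\psi_l\rangle^2\ge\|x\|_2^2/9$. By (7), every $u\in[0,1]^2$ satisfies
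$$\langle x,u\rangle^2\le2\|x\|_2^2\le\frac{144}K\,x^\top\Lambda_h^0x.$$
This applies to all truncations of the vectors $v_h$ and to their squares. So Assumptions 4.3 and 4.10 hold with $C=22$. ∎

## Appendix D Auxiliary lemmas

**Lemma D.1 (Hoeffding [3]).** If a random variable $X$ takes values in $[a,b]$, then $\mathbb E\,e^{X-\mathbb EX}\le e^{(b-a)^2/8}$.

**Lemma D.2 ([12, Section 2.4]; used only for the lower bounds).** For probability distributions $P$ and $Q$,
$$2D_{\rm TV}(P^{\otimes K}\|Q^{\otimes K})^2\le K\,D_{\rm KL}(P\|Q)\le K\,D_{\chi^2}(P\|Q).$$
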